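# THE LIMITING TALAGRAND CONSTANT AND THE SHARP THRESHOLD FOR TIME SERIES IMPUTATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that about $N^\theta$ randomly placed values of a time series $f:\mathbb Z_N\to\mathbb C$ are missing, where $\theta<1$ and $N$ is prime. The guarantees for recovering them by Logan's $L^1$ minimization involve the constant in a Bourgain–Talagrand inequality, which is known to stay bounded. Does it converge, and to what? We show that it converges to a deterministic limit given by an extremal problem on tori. The same holds for the largest proportion of frequencies that Logan's method can handle, and for the $\Lambda(q)$ constants with $2<q<2/\theta$. For small $\theta$, the limiting Talagrand constant is exactly $2/\sqrt\pi$. These results follow from a description of all limiting value distributions of polynomials with a random spectrum. Its main ingredient is a central limit theorem that holds for all coefficients simultaneously.

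## 1. Introduction

Let $N$ be a prime, and let $f:\mathbb Z_N\to\mathbb C$ be a time series with Fourier transform
$$\widehat f(\xi)=N^{-1/2}\sum_{x\in\mathbb Z_N}f(x)e^{-2\pi ix\xi/N}.$$
Throughout, integrals and the norms $\|\cdot\|_q$ refer to the uniform probability measure. If the values of $f$ on $M\subset\mathbb Z_N$ are missing, Logan's method replaces $f$ by
$$g\in\operatorname{argmin}_u\|\widehat u\|_1\quad\text{subject to}\quad u=f\text{ on }M^c.\tag{1}$$

Let $s(M)$ be the largest $s$ such that every $f$ with at most $s$ nonzero Fourier coefficients is the unique solution of Equation (1). Define the *Talagrand constant* and the $\Lambda(q)$ *constant* of $M$ by
$$C_T(M)=\max_h\frac{\|\widehat h\|_2}{\|\widehat h\|_1},\qquad \Lambda_q(M)=\max_h\frac{\|\widehat h\|_q}{\|\widehat h\|_2},$$
where $h\ne0$ is supported in $M$. Our goal is to find the limits of $s(M)/N$, $C_T(M)$, and $\Lambda_q(M)$ for random $M$.

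Write $e_\xi(x)=e^{2\pi ix\xi/N}$ and $u=\sum_\xi u[\xi]e_\xi$. The nonzero summands are the *terms* of $u$, and their frequencies form its *spectrum*.

### 1.1. Previous Results

**Definition 1.** Let $0\le\theta<1$. A random set $S\subset\mathbb Z_N$ is *$\theta$-generic* if its elements are selected independently with probability $p=N^{\theta-1+o(1)}$. When $\theta$ is rational, we also require that $pN^{1-\theta}\to\infty$.

The last requirement decides whether certain borderline configurations occur in $S$. All limits are taken along the primes, and "with high probability" means with probability $1-o_N(1)$.

The following theorem is due to Bourgain. The probabilistic form below follows from [7, Theorem 1.1] by placing $M$ inside a uniformly random set of size $\lceil N^{2/q}\rceil$.

**Theorem 1** ([6, 19, 7]). *If $M$ is $\theta$-generic and $2<q<2/\theta$, then $\Lambda_q(M)\le C_q$ with high probability. Hence, by Hölder's inequality, $C_T(M)$ is bounded in terms of $\theta$ with high probability.*

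For denser sets, the known bounds carry logarithmic factors; see [20] and, most recently, [8]. Burstein, Iosevich, Mayeli, and Nathan [9], and then Bernfield et al. [4], applied such bounds to imputation and noise removal. Their argument for exact recovery gives the following.

**Theorem 2** ([9, 4]). *If $s<N/(4C_T(M)^2)$ is an integer, then $s\le s(M)$.*

**Remark 1.** These results leave the constants unspecified. The dependence of the Talagrand constant on the density, at densities of order $1/\log N$, is raised in [4, Remark 2], and the constants are explored numerically in [1]. For a real Gaussian subspace in place of a span of characters, Dwork, McSherry, and Talwar [10] found the sharp threshold $0.239\ldots$ for $L^1$ decoding.

For independent characters, the best constant was found by Sawa.

**Theorem 3** ([17]). *If the $u_j$ are independent and uniform on the unit circle, then $\mathbb E|\sum a_ju_j|\ge\frac{\sqrt\pi}2(\sum|a_j|^2)^{1/2}$, and the constant is sharp.*

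### 1.2. Our Results

For two functions on probability spaces, let $\operatorname{dist}(f,F)$ be the Wasserstein distance between their laws, that is, the infimum of $\mathbb E|f-F|$ over all couplings. Let $\mathcal G$ be a standard complex Gaussian variable.

**Theorem 4.** *Let $S$ be $\theta$-generic with $\theta<1/2$. For every $\delta>0$ there is $\tau>0$ such that, with high probability, every $f$ with spectrum in $S$, $\|f\|_2=1$, and $\max_\xi|f[\xi]|\le\tau$ satisfies $\operatorname{dist}(f,\mathcal G)\le\delta$. This fails for every $\theta\ge1/2$.*

**Remark 2.** The central limit theorem of Salem and Zygmund [16] allows arbitrary small coefficients, but requires a lacunary spectrum. Theorems with random frequencies, such as that of Berkes [3], fix the coefficients first. In Theorem 4, the spectrum has polynomial size and the coefficients may be chosen after seeing it. The method of moments does not apply directly, since the moments of order greater than $2/\theta$ can be unbounded.

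We next describe the value distributions for all coefficients and all $\theta<1$.

**Definition 2.** A finite set $A\subset\mathbb Z^d$ is *$\theta$-admissible* if
$$\operatorname{rank}B\ge(1-\theta)|B|\qquad\text{for every }B\subset A.$$
Let $\mathcal P_\theta$ be the class of trigonometric polynomials $F$, on tori $\mathbb T^d$ of any dimension, with $\theta$-admissible spectrum and $\|F\|_2=1$.

Conditions of this type govern which configurations of bounded size appear in random sets and graphs [15, 18]. Our main theorem says that the same condition governs polynomials with any number of terms.

**Theorem 5.** *Let $S$ be $\theta$-generic, and let $\delta>0$. With high probability, both of the following hold.*

*(a) For every $f$ with spectrum in $S$ and $\|f\|_2=1$, there is $F\in\mathcal P_\theta$ with $\operatorname{dist}(f,F)\le\delta$.*

*(b) For every $F\in\mathcal P_\theta$, there is such an $f$ with $\operatorname{dist}(f,F)\le\delta$.*

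For $F\ne0$, let $F^*$ be the decreasing rearrangement of $|F|$ on $[0,1]$. Define $\rho(F)$ by $\int_0^{\rho(F)}F^*=\frac12\|F\|_1$.

**Theorem 6.** *Let $M$ be $\theta$-generic, and let $2<q<2/\theta$. Then, in probability,*
$$C_T(M)\to C_T(\theta):=\sup_{F\in\mathcal P_\theta}\frac1{\|F\|_1},\qquad \frac{s(M)}N\to\rho(\theta):=\inf_{F\in\mathcal P_\theta}\rho(F),\qquad \Lambda_q(M)\to\sup_{F\in\mathcal P_\theta}\|F\|_q.$$
*All three limits are finite and positive.*

**Remark 3.** The noise removal procedure in [4, Theorem 8] is governed by the same null space condition as Equation (1). Thus $\rho(\theta)N$ is also the sharp threshold for the support size of signals that can always be separated from noise with a known $\theta$-generic spectrum.

Our last result shows that a polynomially large random set can have the same limiting constant as independent characters.

**Theorem 7.** *There is $\theta_0>0$ such that, for $0\le\theta\le\theta_0$,*
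$$C_T(\theta)=\frac2{\sqrt\pi}\qquad\text{and}\qquad 0.268<\rho(\theta)<0.307.$$
*For $\theta\ge1/4$, we have $C_T(\theta)\ge\pi^2/8>2/\sqrt\pi$.*

**Remark 4.** We do not determine the largest possible $\theta_0$, nor whether $\rho(\theta)$ equals $\rho(\mathcal G)=0.3063\ldots$ for small $\theta$. The proofs give no rate of convergence and do not cover densities $N^{-o(1)}$.

## 2. Proofs of Theorems

Put $\alpha=1-\theta$, $\beta=\alpha/8$, $D=\lfloor1/\alpha\rfloor$, and $\Sigma=S\cup(-S)$. Constants may depend on $\theta$. We write
$$\|u\|_A=\sum_\xi|u[\xi]|,\qquad\|u\|_*=\max_\xi|u[\xi]|,\qquad\|u\|_{[B]}=\Big(\sum_{\xi\in B}|u[\xi]|^2\Big)^{1/2}.$$
The norm $\|\cdot\|_A$ is submultiplicative, $\|uv\|_*\le\|u\|_*\|v\|_A$, and $\|u\|_2^2\le\|u\|_*\|u\|_A$.

The main idea is as follows. A function with a short description has few significant coefficients in $\Sigma$. If Gaussian integration by parts failed at many frequencies of $\Sigma$, the failure would survive a random thinning of the polynomial. This would produce a function with a short description and too many significant coefficients.

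### 2.1. Properties of Generic Sets

The first lemma is a counting argument in the tradition of [6].

**Lemma 1.** *There is an integer $C_0$ with the following property. For each $m\ge1$, let $\mathcal W_m$ be a nonrandom family of at most $N^m$ functions. With high probability, for every $m$ and every $w\in\mathcal W_m$, there is a set $E$ with $|E|\le C_0m$ and $\|w\|_{[\Sigma\setminus E]}\le N^{-\beta}\|w\|_2$.*

*Proof.* Normalize $\|w\|_2=1$. Put $x_\xi=mN^{\alpha/2}|w[\xi]|^2$ and $T=\{\xi:x_\xi>1\}$, so that $|T|\le mN^{\alpha/2}$. For $k=\lceil6/\alpha\rceil$ and large $N$,
$$\Pr(|S\cap T|\ge km)\le\Big(\frac{e|T|p}{km}\Big)^{km}\le N^{-2m}.$$
Also,
$$\mathbb E\exp\Big(\sum_{\xi\in S\setminus T}x_\xi\Big)\le\exp(2pmN^{\alpha/2})\le e^m.$$
Hence this sum exceeds $3m\log N$ with probability at most $N^{-2m}$. The same estimates hold for $-S$. Take $E=\Sigma\cap T$ and sum the failure probabilities over $w$ and $m$. $\square$

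**Lemma 2.** *Fix $K\ge1$. With high probability, the following holds. Let $P,P',U,P_0,\dots,P_K$ have $A$-norms at most $N^2$ and at most $m\ge1$ terms in total. Suppose that the coefficients of $P_0$ lie in $N^{-2}\mathbb Z[i]$. For any $\gamma\in\mathbb Z_N$, let*
$$w=1_{\{|P_0|\le1\}}\,e_\gamma\Big(e^{i\operatorname{Re}P}\prod_{l=1}^K(1+P_l)-e^{i\operatorname{Re}P'}\Big)-U\sum_{l=1}^KP_l.$$
*Then there is a set $E$ with $|E|\le27C_0Km$ and $\|w\|_{[\Sigma\setminus E]}\le N^{-\beta}\|w\|_2+N^{-3}$.*

*Proof.* Round all coefficients to $N^{-10K}\mathbb Z[i]$. This leaves $P_0$ unchanged and, for large $N$, changes $w$ uniformly by at most $N^{-4}$. There are at most $N^{27Km}$ rounded functions, so Lemma 1 applies. $\square$

The next lemma is essentially due to Talagrand [19]; see also [7, Lemma 2.1]. Since we need the dependence on $q$, we include a greedy proof in the spirit of [7].

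**Lemma 3.** *Fix $q\ge2$. With high probability, every $f$ with spectrum in $\Sigma$ can be written as $f'+f''$, where*
$$\|f'\|_q\le C\sqrt q\,\|f\|_2,\qquad\|f''\|_2\le N^{-\beta/3}\|f\|_2,$$
*and $C$ does not depend on $q$.*

*Proof.* Let $r=q/(q-1)$ and $\Psi(u)=\|u\|_r^2+N^{-\beta}\|u\|_2^2$. We use the inequality
$$\|u+v\|_r^2+\|u-v\|_r^2\ge2\|u\|_r^2+2(r-1)\|v\|_r^2$$
from [2]. It shows that, if $u$ minimizes $\Psi$ on a convex set containing $u'$, then
$$\Psi(u')-\Psi(u)\ge\frac1{2q}\|u'-u\|_r^2\ge\frac1{2q}\|u'-u\|_*^2.\tag{2}$$

Suppose that $\Psi(h)\le1$, and round each $h[\xi]$ to a nearest $b_\xi\in N^{-1}\mathbb Z[i]$. Let $h_I$ minimize $\Psi(u)$ subject to $|u[\xi]-b_\xi|\le1/N$ for $\xi\in I$. Then $\Psi(h_I)\le1$. As $h$ varies, at most $N^{4m}$ functions $h_I$ with $|I|\le m$ arise. By Lemma 1, each has at most $Lm$ coefficients in $\Sigma$ of modulus greater than $N^{-\beta/2}m^{-1/2}$, where $L=4C_0+1$.

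Let $c_1\ge c_2\ge\cdots$ list the numbers $|h[\xi]|$, $\xi\in\Sigma$, and put $I_0=\emptyset$. For $m\ge1$ with $Lm<|\Sigma|$, choose $\xi\in\Sigma$ such that
$$|h[\xi]|\ge c_{Lm+1},\qquad |h_{I_{m-1}}[\xi]|\le N^{-\beta/2}m^{-1/2},$$
and put $I_m=I_{m-1}\cup\{\xi\}$. Then
$$c_{Lm+1}\le\|h_{I_m}-h_{I_{m-1}}\|_*+2/N+N^{-\beta/2}m^{-1/2}.$$
Squaring and summing with Equation (2) gives $\sum_mc_{Lm+1}^2\le7q$. Since $c_1\le1$, we obtain $\|h\|_{[\Sigma]}^2\le8Lq$. By homogeneity, every $h$ satisfies
$$\|h\|_{[\Sigma]}\le C\sqrt q\,\max(\|h\|_r,\,N^{-\beta/2}\|h\|_2).$$
The lemma follows by duality. $\square$

For a symmetric set $\Gamma\subset\mathbb Z_N$, the *$\Gamma$-graph* on $S$ joins distinct points $\xi,\zeta$ when $\xi+\zeta\in\Gamma$ or $\xi-\zeta\in\Gamma$.

**Lemma 4.** *Fix $L$. With high probability, for every symmetric $\Gamma$ with $|\Gamma|\le L$, only $O_L(1)$ points lie in components of the $\Gamma$-graph with more than $D$ points.*

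*Proof.* Given $\Gamma$, there are $O_L(N)$ possible connected sets of size $D+1$. The probability that, for some $\Gamma$, the set $S$ contains $t$ disjoint such sets is $O_{L,t}(N^L(Np^{D+1})^t)$. Since $\alpha(D+1)>1$, this tends to zero for a suitable fixed $t$.

Every point of a large component is within distance $D$ of a member of a maximal disjoint family of these sets. Since the degrees are at most $2L$, the lemma follows. $\square$

Consider the pairs $(\xi,\zeta)\in\Sigma^2$ with $\xi+\zeta\in\Gamma$, where $\Gamma$ is any set with $|\Gamma|\le L$. By Lemma 4, after $O_L(1)$ *exceptional pairs* are removed, each point has at most $2D$ partners. Thus, for nonnegative sequences $a,b$ supported in $\Sigma$,
$$\sum_{\xi+\zeta\in\Gamma}a_\xi b_\zeta\le2D\|a\|_{\ell^2}\|b\|_{\ell^2}+O_L(\max a\cdot\max b).\tag{3}$$
In particular, suppose that $\|a\|_{\ell^2}=O(1)$ and $\max a\to0$. Then, for fixed $\tau>0$, the set
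$$\Gamma_\tau(a)=\Big\{\gamma:\sum_{\xi+\zeta=\gamma}a_\xi a_\zeta\ge\tau\Big\}$$
has bounded size. Otherwise, Equation (3) would fail for a subset of large fixed size.

**Lemma 5.** *Let $A\subset A'\subset\mathbb Z^d$ be fixed finite sets.*

*(a) If $A$ is not $\theta$-admissible, then with high probability no homomorphism $\pi:\mathbb Z^d\to\mathbb Z_N$ maps $A$ injectively into $S$.*

*(b) If $A$ is $\theta$-admissible, then with high probability some homomorphism is injective on $A'$ and maps $A$ into $S$.*

*Proof.* If $B\subset A$ violates admissibility, the probability of an embedding is at most $N^{\operatorname{rank}B}p^{|B|}=o(1)$. This proves (a).

The number of homomorphisms as in (b) has mean $(1-o(1))N^dp^{|A|}$. Given $\pi$ and $B\subset A$, there are $O(N^{d-\operatorname{rank}B})$ homomorphisms $\pi'$ with $\pi'(B)\subset\pi(A)$. Hence the variance divided by the square of the mean is
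$$O\Big(\sum_{\emptyset\ne B\subset A}N^{-\operatorname{rank}B}p^{-|B|}\Big).$$
This tends to zero by Definition 1, since $\operatorname{rank}B>\alpha|B|$ when $\theta$ is irrational. Chebyshev's inequality proves (b). $\square$

With integer parameters, Lemmas 2–5 describe countably many properties. A diagonal argument gives events $\Omega_N$ of probability $1-o(1)$ such that each property holds on $\Omega_N$ for all large $N$. In the proofs of Theorems 4 and 5, we work on these events and regard $S$ as deterministic. In particular, $0\notin S$.

### 2.2. Polynomials with Small Coefficients

The following lemma is our substitute for Gaussian integration by parts. The thinning in its proof is a form of Maurey's empirical method.

**Lemma 6.** *Let $R,L\ge1$, let $K$ be a sufficiently large integer, and put $\ell=10K$. There is $n_0$ such that the following holds for $n_0\le n\le N$. Suppose that:*

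- *$w=e_\gamma e^{iP}$, where $P$ is real, has at most $2^{1-\ell}n$ terms, and satisfies $\|P\|_2\le R$;*
- *$Y$ is real, has spectrum in $\Sigma$ and at most $2n$ terms, and satisfies $\|Y\|_2\le y$ and $\|Y\|_*\le2^\ell y/\sqrt n$, where $1/N\le y\le R$;*
- *$Z$ has spectrum in $\Sigma$ and at most $n$ terms, and satisfies $\|Z\|_*\le z/\sqrt n$;*
- *$U$ has at most $L$ terms and satisfies $\|we^{iY}-U\|_*\le1/K$.*

*Then, with $C$ depending only on $R$ and $\theta$,*
$$\Big|\int\big(w(e^{iY}-1)-iUY\big)Z\Big|\le\frac{Cyz}K.$$

*Proof.* Here $O(\cdot)$ may depend on $K$ and $L$, while $C$ may not, and $o(\cdot)$ refers to $n\to\infty$. Put $\eta=2^{-\ell}$. A *thinning* of $Y$ is a random polynomial
$$\eta^{-1}\sum_\zeta\varepsilon_\zeta Y[\zeta]e_\zeta,$$
where the $\varepsilon_\zeta\in\{0,1\}$ are independent with mean $\eta$. With probability $1-o(1)$, it has at most $3\eta n$ terms. By Hoeffding's inequality and a union bound, it is also uniformly within $y\log N$ of $Y$ with probability $1-o(1)$.

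*Step 1: a cutoff with a short description.* Let $T=N^{\beta/(8K)}$. Fix a thinning with both properties, divide it by $2Ty$, and round its coefficients to $N^{-2}\mathbb Z[i]$. Call the result $P_0$, and put $v=1_{\{|P_0|\le1\}}$. Then $v=1$ where $|Y|\le Ty$, and $v=0$ where $|Y|>3Ty$.

For a decomposition $Y=Y'+Y''$ from Lemma 3, we have
$$v|Y|\le2|Y'|+\min(2|Y''|,3Ty),\qquad(1-v)|Y|\le2|Y''|+\frac{4|Y'|^2}{Ty}.$$
Since $T^{4K}N^{-2\beta/3}\to0$, it follows that, for integers $2\le q\le4K$,
$$\|vY\|_q\le C\sqrt q\,y,\qquad\|(1-v)Y\|_2=o(y),\qquad\|1-v\|_2=o(1).\tag{4}$$

Let $G=1+iY/K$. Equation (4) gives
$$\|vG^K\|_4=\|v(1+Y^2/K^2)\|_{2K}^{K/2}\le(1+C/K)^{K/2}\le C.$$
We also have $|G^K-e^{iY}|\le|G|^KY^2/K$ and $|G^K-G^{K-1}|\le|G|^K|Y|/K$. By Hölder's inequality and Equation (4),
$$\|v(G^K-1)-(e^{iY}-1)\|_2\le\frac{Cy}K,\qquad\|vG^{K-1}-e^{iY}\|_2\le\frac CK.\tag{5}$$

*Step 2: reduction to a counting statement.* Put $Q=wvG^{K-1}$ and $\kappa=2^{-2\ell-K-1}$. Let $U'$ consist of the $O(1)$ terms of $Q$ whose coefficients have modulus at least $\kappa$. Then $\|U'\|_*\le C$ and $\|U-U'\|_*\le C/K$. By Equations (3) and (5), it suffices to bound $\int H_0Z$, where
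$$H_0=wv(G^K-1)-iU'Y.$$
The same equations show that any sum $Z'$ of terms of $Z$ satisfies
$$\Big|\int H_0Z'\Big|\le Cy\|Z'\|_2+o(yz).\tag{6}$$

Put $t=y/(K\sqrt n)$, and call $\xi\in\Sigma$ *bad* if $|H_0[\xi]|>t$. In the sum $\int H_0Z=\sum_\xi H_0[\xi]Z[-\xi]$, the frequencies that are not bad contribute at most $yz/K$. By Equation (6), it remains to prove that there are at most $n/K^2$ bad frequencies.

*Step 3: thinning one factor at a time.* Let $Y_1,\dots,Y_K$ be independent thinnings, and put $G_l=1+iY_l/K$. For $1\le l\le K$, define
$$H_l=wv(G_1\cdots G_lG^{K-l}-1)-\frac iKU'\big(Y_1+\dots+Y_l+(K-l)Y\big),$$
$$Q_l=wvG_1\cdots G_{l-1}G^{K-l}.$$
Then $Q_1=Q$, and
$$H_l-H_{l-1}=\frac iK(Q_l-U')(Y_l-Y).\tag{7}$$

Pointwise, $\mathbb E|Y_l|^4=O(|Y|^4+y^4)$. Let $\Pi$ be a product of $k\le K$ factors from $Y,Y_1,\dots,Y_K$, with each $Y_l$ used at most once. Independence and Equation (4) give $\mathbb E\|v\Pi\|_4^4=O(y^{4k})$. In particular,
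$$\mathbb E\|H_K\|_2^2=O(y^2).\tag{8}$$

It also follows that $Q_{l+1}-Q_l=B(Y_l-Y)$, where $B$ is independent of $Y_l$ and $\mathbb E\|B\|_2^4=O(1)$. Given $B$, the coefficient of $B(Y_l-Y)$ at $\xi$ is a sum of independent centered variables. Its fourth moment is $O(s_\xi^2)$, where
$$s_\xi=\sum_\zeta|Y[\zeta]|^2|B[\xi-\zeta]|^2.$$
Since $\sum_\xi s_\xi^2\le\|Y\|_*^2\|Y\|_2^2\|B\|_2^4$, we get $\mathbb E\|Q_{l+1}-Q_l\|_*^4=O(1/n)$. Therefore, for each $l$, with probability $1-o(1)$,
$$\|Q_l-U'\|_*\le2\kappa.\tag{9}$$

*Step 4: bad frequencies survive.* Fix a bad $\xi$ and condition on $Y_1,\dots,Y_{l-1}$. Suppose that Equation (9) holds and that $h=H_{l-1}[\xi]$ satisfies $|h|\ge2^{1-l}t$. By Equation (7), $H_l[\xi]-h$ is a sum of independent centered variables, each of modulus at most
$$2^{2\ell+1}\kappa t=2^{-K}t\le|h|.$$
If $\sigma^2$ is the variance of this sum, then
$$\mathbb E|H_l[\xi]|^2=|h|^2+\sigma^2,\qquad\mathbb E|H_l[\xi]|^4\le8(|h|^4+|h|^2\sigma^2+3\sigma^4)\le24(|h|^2+\sigma^2)^2.$$
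By the Paley–Zygmund inequality, $|H_l[\xi]|\ge|h|/2$ with conditional probability at least $2^{-6}$. Crucially, this probability does not depend on $\eta$. Iterating gives
$$\Pr\big(|H_K[\xi]|\ge2^{-K}t\big)\ge2^{-6K}-o(1),\tag{10}$$
uniformly over bad $\xi$.

*Step 5: counting.* By Equation (8), with probability $1-o(1)$ we have $\|H_K\|_2\le N^{\beta/2}y$ and each $Y_l$ has at most $3\eta n$ terms. On this event, Lemma 2 applies to $H_K$ with $P'=P$, $P_l=iY_l/K$, and $m\le CK\eta n$. Outside a set of $CK^2\eta n$ frequencies, the coefficients of $H_K$ on $\Sigma$ therefore have $\ell^2$-norm $o(y)$.

Thus at most $CK^2\eta n+o(n)$ frequencies in $\Sigma$ satisfy $|H_K[\xi]|\ge2^{-K}t$. Taking expectations on this event and using Equation (10), we find that the number of bad frequencies is at most $CK^22^{6K}2^{-10K}n$. For large $K$, this is at most $n/K^2$. $\square$

We now sum over the scales of the coefficients. As in the Stein–Tikhomirov method [21], we derive an approximate differential equation for the exponential.

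**Proposition 1.** *For all $R\ge1$ and $\delta>0$, there is $\tau>0$ such that the following holds for large $N$. Let $X$ and $V$ be real, with the spectrum of $X$ in $\Sigma$. If*
$$\|X\|_2\le R,\qquad\|V\|_A\le R,\qquad\|X\|_*\le\tau,\qquad\|X^2-V\|_*\le\tau,$$
*then $\|e^{iX}-e^{-V/2}\|_*\le\delta$.*

*Proof.* It suffices to show that $\|e^{iX}-e^{-V/2}\|_*\to0$ along any sequence for which $N\to\infty$, $\|X\|_*\to0$, and $\|X^2-V\|_*\to0$.

Fix a large $K$, and let $\ell=10K$. Constants $C$ do not depend on $K$. Put $a_\xi=|X[\xi]|$ and $\Gamma=\Gamma_{K^{-5}}(a)$, which is a symmetric set of bounded size. Let $\Pi_\Gamma$ denote the projection onto the frequencies in $\Gamma$.

Arrange the terms of $X$ by decreasing modulus, keeping conjugate terms adjacent. Divide them into consecutive real blocks $Z_1,\dots,Z_J$, where $Z_j$ has $2^j$ terms and the last block may be shorter. Then $2^J\le N$. With $z_j=2^{j/2}\|Z_j\|_*$, we have
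$$\|Z_j\|_2\le z_j,\qquad\sum_jz_j^2\le3R^2,$$
because $z_j^2\le2\|Z_{j-1}\|_2^2$ for $j\ge2$.

Put $X_t=0$ for $t\le0$, and $X_t=X_{j-1}+(t-j+1)Z_j$ for $j-1\le t\le j$. Define
$$W_t=e^{iX_t},\qquad V_t=\Pi_\Gamma(X_t^2).$$
By Equation (3), $\int_0^J\|V_t'\|_A\,dt\le C$. We claim that, uniformly in $\gamma$,
$$\int_0^J\big|(W_t'+\tfrac12V_t'W_t)[\gamma]\big|\,dt\le CK^{-1/2}+o(1).\tag{11}$$

For $s<t$,
$$\|W_t-W_s\|_2^2\le\|X_t-X_s\|_2^2\le\|X_t\|_2^2-\|X_s\|_2^2.$$
Hence the path $W_t$ has a $1/(2K)$-net in $L^2$ of size $CK^2$. By Parseval's identity, at most $CK^4$ frequencies $\xi$ satisfy $|(e_{-\gamma}W_t)[\xi]|>1/K$ for some $t$. Add these frequencies and their negatives to $\Gamma$, and call the result $\Gamma'$.

For $j-1<t<j$, put
$$P=X_{j-\ell},\qquad Y=X_t-P,\qquad w=e_{-\gamma}e^{iP},\qquad U=\Pi_{\Gamma'}(e_{-\gamma}W_t).$$
Then $(W_t'+\frac12V_t'W_t)[\gamma]$ equals
$$i\int wZ_j+i\int\big(w(e^{iY}-1)-iUY\big)Z_j+\int UPZ_j-\int\Pi_{\Gamma'\setminus\Gamma}(e_{-\gamma}W_t)\,X_tZ_j.$$
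We bound the contribution of each of these four terms to Equation (11).

For the first term, write
$$w=e_{-\gamma}+\sum_{1\le k\le j-\ell}e_{-\gamma}(W_k-W_{k-1}).$$
The initial summand contributes at most $\|X\|_*$ in total. The summand indexed by $k$ has $L^2$-norm at most $z_k$. Lemma 2, with one factor and $m=2^{k+2}$, gives
$$\Big|\int e_{-\gamma}(W_k-W_{k-1})Z_j\Big|\le C2^{(k-j)/2}z_kz_j+CN^{-\beta}.$$
The sum over all $k\le j-\ell$ is at most $C2^{-\ell/2}+o(1)$.

For the second term, apply Lemma 6 with $2R$ in place of $R$, $n=2^j$, $z=z_j$, and
$$y=y_j=\frac1N+\Big(\sum_{j-\ell<k\le j}z_k^2\Big)^{1/2}.$$
The boundedly many blocks with $2^j<n_0$ contribute $o(1)$, since $\|X\|_*\to0$. The others contribute at most
$$\frac CK\sum_jy_jz_j\le \frac{C\sqrt\ell}K\le CK^{-1/2}.$$

For the third term, note that $\|U\|_*\le1$. The exceptional pairs for $\Gamma'$ contribute $o(1)$ in total. There are at most $2D\,2^k$ other pairs between blocks $k$ and $j$, and they contribute at most $2D\,2^{(k-j)/2}z_kz_j$. Again the sum is at most $C2^{-\ell/2}+o(1)$.

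The fourth term contributes at most
$$\sum_{\xi+\zeta\in\Gamma'\setminus\Gamma}a_\xi a_\zeta\le CK^4K^{-5}.$$
This proves Equation (11).

Now let $\Delta_t=W_t-e^{-V_t/2}$. Then $\Delta_0=0$ and
$$\Delta_t'=-\tfrac12V_t'\Delta_t+(W_t'+\tfrac12V_t'W_t).$$
Integrating each coefficient gives
$$\|\Delta_t\|_*\le CK^{-1/2}+o(1)+\frac12\int_0^t\|V_s'\|_A\|\Delta_s\|_*\,ds.$$
By Gronwall's inequality, $\|e^{iX}-e^{-V_J/2}\|_*\le CK^{-1/2}+o(1)$.

Finally, $V$ and $V_J$ have $A$-norms at most $C$, and $\|V-V_J\|_*\le K^{-5}+o(1)$. Hence
$$\|e^{-V/2}-e^{-V_J/2}\|_2\le C\|V-V_J\|_2\le CK^{-5/2}+o(1).$$
Since $K$ is arbitrary, the proposition follows. $\square$

### 2.3. The Limit Theorems

The laws on $\mathbb C$ with second moment at most $1$ form a compact space under $\operatorname{dist}$. Convergence in this space is equivalent to convergence of characteristic functions.

*Proof of Theorem 4.* If $\theta<1/2$, then $D=1$. Consider a sequence with $\|f\|_2=1$ and $\|f\|_*\to0$. Fix $\omega\in\mathbb C$, and put $X=\operatorname{Re}(\overline\omega f)$. Lemma 4, applied to each set $\{\gamma,-\gamma\}$, gives
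$$\big\|X^2-|\omega|^2/2\big\|_*=O(\|f\|_*^2).$$
By Proposition 1, $\int e^{iX}\to e^{-|\omega|^2/4}$, which is the characteristic function of $\mathcal G$. Since the sequence was arbitrary, the first assertion follows.

If $\theta\ge1/2$, then $Np^2\to\infty$, so $|S\cap(-S)|\to\infty$ in probability. The normalized sum of the characters in $S\cap(-S)$ has coefficients tending to zero. It is real, so it stays a fixed distance from $\mathcal G$. $\square$

*Proof of Theorem 5.* A homomorphism $\pi:\mathbb Z^d\to\mathbb Z_N$ has a dual $\iota:\mathbb Z_N\to\mathbb T^d$, defined by $e_\lambda\circ\iota=e_{\pi(\lambda)}$. Suppose that $\pi=\pi_N$ is eventually injective on each finite set. Then, by Weyl's criterion, $\iota(\mathbb Z_N)$ becomes equidistributed in $\mathbb T^d$.

For (b), compactness reduces the problem to a single $F\in\mathcal P_\theta$. Lemma 5(b) gives homomorphisms as above that map its spectrum into $S$. We take $f=F\circ\iota$.

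For (a), consider a sequence of normalized polynomials $f$ whose laws converge. We must show that the limit lies in the closure of the laws of $\mathcal P_\theta$. It suffices to fix $R\ge1$ and a small $\delta>0$, and to find, along a subsequence, $F\in\mathcal P_\theta$ whose characteristic function is within $5R\delta$ of that of $f$ on $|\omega|\le R$.

*Step 1: separating the large coefficients.* Pass to a subsequence on which, for each $k$, the $k$th largest modulus of a coefficient converges. The limits are square summable. We can therefore split the terms as
$$f=f^\sharp+f^\flat+g,$$
where $f^\sharp$ has a fixed number $k_0$ of terms, $\|f^\flat\|_*\to0$, and $\|g\|_2\le\delta$.

Let $\tau$ be given by Proposition 1 for the bound $DR^2$ and the accuracy $\delta e^{-Rk_0}$. Put
$$a_\xi=|f^\flat[\xi]|+|f^\flat[-\xi]|,\qquad\Gamma=\Gamma_{\tau/R^2}(a).$$
The set $\Gamma$ is symmetric and has bounded size.

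*Step 2: lifting boundedly many frequencies.* List $\Gamma$ and the spectrum of $f^\sharp$ as $\gamma_1,\dots,\gamma_r$. After passing to a subsequence, $r$ is fixed, and each relation $\sum m_k\gamma_k=0$ with $m\in\mathbb Z^r$ either eventually holds or eventually fails.

The relations that eventually hold form a subgroup of $\mathbb Z^r$. The quotient is torsion-free because $N$ runs through primes, so we identify it with $\mathbb Z^d$. For large $N$, we obtain a homomorphism $\pi:\mathbb Z^d\to\mathbb Z_N$ that is eventually injective on each finite set.

There are fixed finite sets $A_0,\Gamma_0\subset\mathbb Z^d$ that $\pi$ maps bijectively onto the spectrum of $f^\sharp$ and onto $\Gamma$. By Lemma 5(a), $A_0$ is admissible. Write $f^\sharp=F^\sharp\circ\iota$, where $F^\sharp$ has spectrum $A_0$.

*Step 3: lifting the remaining frequencies.* Discard the components of the $\Gamma$-graph with more than $D$ points. In each remaining component $I$, choose a point $\xi_I$. Every $\xi\in I$ can be written as
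$$\xi=s_\xi\xi_I+\pi(\lambda_\xi),$$
where $s_\xi=\pm1$ and $\lambda_\xi$ is a signed sum of at most $D$ elements of $\Gamma_0$. Discard also those components for which $2\xi_I$ is a sum of at most $2D+1$ elements of $\Gamma$.

Only $O(1)$ points have been discarded. Remove their terms from $f^\flat$, which changes it uniformly by $o(1)$. Introduce an independent variable $u_I$ on the unit circle for each remaining component, and define
$$F^\flat(t,u)=\sum_I\sum_{\xi\in I}f^\flat[\xi]\,e_{\lambda_\xi}(t)\,u_I^{s_\xi},\qquad t\in\mathbb T^d.$$
The frequencies of $F^\sharp+F^\flat$ are distinct, so its $L^2$-norm lies in $[1-2\delta,1]$.

Its spectrum is admissible. Indeed, suppose that a subset $B$ of the spectrum meets $k$ components, and let $B_0=B\cap A_0$. Then
$$\operatorname{rank}B\ge\operatorname{rank}B_0+k\ge\alpha(|B_0|+Dk)\ge\alpha|B|.$$

*Step 4: comparing the laws.* For $|\omega|\le R$, put
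$$X=\operatorname{Re}(\overline\omega f^\flat),\qquad\widetilde V(t)=\int\big(\operatorname{Re}(\overline\omega F^\flat(t,u))\big)^2du,\qquad V=\widetilde V\circ\iota.$$
By the Cauchy–Schwarz inequality on each component, $\widetilde V$ and $V$ have $A$-norms at most $DR^2$.

Expand $X^2$ into products of terms of $f^\flat$ and their conjugates. The function $V$ retains exactly the products that come from one component $I$ and carry opposite powers of $u_I$. Any product with frequency in $\Gamma$ is retained. Its factors come from one component by the definition of the graph, and equal powers of $u_I$ would force that component to have been discarded. Hence $\|X^2-V\|_*\le\tau$.

Since $\|e^{i\operatorname{Re}(\overline\omega f^\sharp)}\|_A\le e^{Rk_0}$, Proposition 1 gives
$$\Big|\int e^{i\operatorname{Re}(\overline\omega(f^\sharp+f^\flat))}-\int e^{i\operatorname{Re}(\overline\omega f^\sharp)-V/2}\Big|\le\delta.$$
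The polynomials $F^\sharp$ and $\widetilde V$ stay in a bounded subset of a fixed finite-dimensional space. By equidistribution, the second integral is
$$\int_{\mathbb T^d}e^{i\operatorname{Re}(\overline\omega F^\sharp)-\widetilde V/2}\,dt+o(1).\tag{12}$$

For fixed $t$, the function $\operatorname{Re}(\overline\omega F^\flat(t,\cdot))$ is a sum of independent centered variables with total variance $\widetilde V(t)\le DR^2$. Each is bounded by $DR\|f^\flat\|_*=o(1)$. Taylor expansion of their characteristic functions gives
$$\int e^{i\operatorname{Re}(\overline\omega F^\flat(t,u))}du=e^{-\widetilde V(t)/2}+o(1),$$
uniformly in $t$ and $\omega$. Thus Equation (12) is, up to $o(1)$, the characteristic function of $F^\sharp+F^\flat$. Restoring $g$ and normalizing $F^\sharp+F^\flat$ cost at most $3R\delta$. This proves (a). $\square$

*Proof of Theorem 6.* The functions $\widehat h$, with $h$ supported in $M$, are exactly those with spectrum in the $\theta$-generic set $-M$. By the null space criterion [12, Theorem 4.5], we have $s\le s(M)$ if and only if
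$$\sum_{\xi\in T}|\widehat h(\xi)|<\frac12\sum_{\xi}|\widehat h(\xi)|$$
for every such $h\ne0$ and every $T$ with $|T|\le s$. This says that $s/N<\rho(\widehat h)$ for every $h$. Hence $s(M)/N$ is within $1/N$ of $\inf_h\rho(\widehat h)$.

Choose $q_1$ with $q<q_1<2/\theta$. By Theorem 1, there are $c,C>0$ such that, with high probability, all normalized $\widehat h$ have laws in the compact set defined by
$$\|F\|_2\le1,\qquad\|F\|_1\ge c,\qquad\|F\|_{q_1}\le C.$$
By Theorem 5(b), this set also contains the laws of $\mathcal P_\theta$. The functionals $1/\|F\|_1$ and $\|F\|_q$ are continuous on it, by uniform integrability.

The functional $\rho$ is continuous as well. Indeed, $\|F_1^*-F_2^*\|_1\le\operatorname{dist}(F_1,F_2)$, and $t\mapsto\int_0^tF^*$ increases strictly until it reaches $\|F\|_1$. Moreover, $\rho\ge c^2/4$ by the Cauchy–Schwarz inequality. The three limits now follow from Theorem 5 and uniform continuity. $\square$

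### 2.4. The Value of the Constant

We use the Bessel functions $J_m$ and the identities
$$|z|=\int_0^\infty\big(1-J_0(t|z|)\big)\frac{dt}{t^2},\qquad\frac{\sqrt\pi}2=\int_0^\infty\big(1-e^{-t^2/4}\big)\frac{dt}{t^2}.\tag{13}$$

We first need Theorem 3 with a remainder. Sharp stability estimates of this kind appear in [5], and we claim no novelty for the following lemma. Its proof follows Haagerup's method [13]; compare [14].

**Lemma 7.** *There is $c_0>0$ such that, if $a_j>0$, $\sum a_j^2=1$, and $a=\max a_j$, then the variables in Theorem 3 satisfy $\mathbb E|\sum a_ju_j|\ge\sqrt\pi/2+c_0a^4$.*

*Proof.* Suppose first that $a^2\le1/2$. Put
$$\Phi(s)=\int_0^\infty\big(e^{-st^2/4}-|J_0(t)|^s\big)\frac{dt}{t^2}.$$
We have
$$\mathbb EJ_0\Big(t\Big|\sum a_ju_j\Big|\Big)=\prod J_0(a_jt)\le\sum a_j^2|J_0(a_jt)|^{1/a_j^2}.$$
By Equation (13),
$$\mathbb E\Big|\sum a_ju_j\Big|-\frac{\sqrt\pi}2\ge\sum a_j^3\,\Phi(a_j^{-2}).$$
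It suffices to show that $\Phi(s)\ge cs^{-1/2}$ for $s\ge2$.

Let $t_0=2.4048\ldots$ be the first positive zero of $J_0$. The product formula for $J_0$ gives $0\le J_0(t)\le e^{-t^2/4-t^4/64}$ on $[0,t_0]$, and $|J_0|\le0.403$ beyond $t_0$. Rescaling and applying Fatou's lemma shows that $\liminf_{s\to\infty}\sqrt s\,\Phi(s)>0$.

The function $J_0^2/t^2$ has the antiderivative $-J_0^2/t-2t(J_0^2+J_1^2)+2J_0J_1$. The values $J_0(1.9)\approx0.28182$, $J_1(1.9)\approx0.58116$, and $J_1(t_0)\approx0.51915$ then give
$$\int_0^{1.9}\big(e^{-t^2/2}-J_0^2\big)\frac{dt}{t^2}>0.031,\qquad\int_{t_0}^\infty J_0^2\,\frac{dt}{t^2}=2t_0J_1(t_0)^2-\frac4\pi<0.024.$$
Since $e^{-t^2/4}\ge0.405$ on $[0,1.9]$, we obtain
$$\Phi(s)\ge0.031\cdot0.405^{s-2}-0.024\cdot0.403^{s-2}>0.$$
Continuity of $\Phi$ completes this case.

Now suppose that $a=a_1$ and $a^2\ge1/2$. We claim that, for $r\ge0$,
$$\mathbb E|u_1+r|\ge1+\frac{r^2}4+\frac{r^4}{64}-\frac{r^6}{256}.\tag{14}$$
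For $r\le1$, this follows from $\mathbb E|u_1+r|=\sum_k\binom{1/2}k^2r^{2k}$. For $r\ge1$, use $\mathbb E|u_1+r|=r\,\mathbb E|u_1+1/r|$. It then suffices to show that $A(r)\ge B(r)$, where
$$A(r)=r+\frac1{4r}-1-\frac{r^2}4=\frac{(r-1)(3r-r^2-1)}{4r},\qquad B(r)=\frac{r^4}{64}-\frac{r^6}{256}-\frac1{64r^3}.$$
On $[1,2]$, we have $A\ge(r-1)/8$, while $B(1)<0$ and $B'<1/8$. On $[2,5/2]$, we have $A\ge0\ge B$. For $r\ge5/2$, we have $A\ge-(r/2-1)^2\ge-r^4/256\ge B$. This proves Equation (14).

Apply it with $r=|\sum_{j\ge2}a_ju_j|/a$. Put $p_k=\sum_{j\ge2}(a_j/a)^{2k}$ and $v=p_1\le1$. Then
$$\mathbb Er^2=v,\qquad\mathbb Er^4=2v^2-p_2\ge v^2,\qquad\mathbb Er^6=6v^3-9vp_2+4p_3\le3v\,\mathbb Er^4.$$
Consequently,
$$\mathbb E\Big|\sum a_ju_j\Big|\ge\frac{1+v/4+v^2/256}{\sqrt{1+v}}\ge\frac{321}{256\sqrt2}>\frac{\sqrt\pi}2,$$
since the middle expression decreases on $[0,1]$. $\square$

*Proof of Theorem 7.* Independent characters have an admissible spectrum. By the classical central limit theorem, $C_T(\theta)\ge2/\sqrt\pi$ and $\rho(\theta)\le\rho(\mathcal G)$. Here $\rho(\mathcal G)=e^{-t/2}<0.307$, where $t=2.3659\ldots$ is the median of the $\chi^2$ distribution with three degrees of freedom.

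Let $k\ge10$ be an integer, and let $\theta\le1/k$. Take $F=\sum_{j=1}^nc_je_{\lambda_j}\in\mathcal P_\theta$, and put $a_j=|c_j|$ and $a=\max a_j$. Let
$$\mathcal R=\Big\{m\in\mathbb Z^n:\sum m_j\lambda_j=0\Big\}.$$
Expand $e^{i\operatorname{Re}(\overline\omega F)}$ by the Jacobi–Anger formula, integrate, and average over $|\omega|=t$. This gives
$$\Big|\int J_0(t|F|)-\prod_jJ_0(a_jt)\Big|\le\mathcal E(t):=\sum_{0\ne m\in\mathcal R}\prod_j|J_{m_j}(a_jt)|.\tag{15}$$

We use Edmonds' packing theorem [11]. It states that a finite spanning family of vectors contains $k$ disjoint bases if deleting any subfamily $B$ lowers the rank by at most $|B|/k$. Apply it to the coordinate functionals on $\mathcal R\otimes\mathbb Q$. Deleting those indexed by $B$ lowers the rank by
$$|B|-\operatorname{rank}\{\lambda_j:j\in B\}\le\theta|B|.$$
Hence there is a partition $B_1,\dots,B_k$ of the indices such that each restriction $m|_{B_l}$ determines $m\in\mathcal R$. Hölder's inequality, as in the discrete Brascamp–Lieb inequalities, yields
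$$\mathcal E(t)\le\prod_{l=1}^k\Big(\sum_{0\ne m\in\mathbb Z^{B_l}}\prod_{j\in B_l}|J_{m_j}(a_jt)|^k\Big)^{1/k}.\tag{16}$$

Recall that $\sum_mJ_m(x)^2=1$ and that $|J_m(x)|\le\min(x/2,2^{-1/2})$ for $m\ne0$. Equation (16) therefore gives
$$\mathcal E(t)\le\min(at/2,\,2^{-1/2})^{k-2}.$$
We also have
$$\Big(\sum_m|J_m(x)|^k\Big)^{4/k}\le\sum_mJ_m(x)^4\le\max\big(J_0(x)^2,\tfrac12\big)\le e^{-c\min(x^2,1)}.$$
Including the zero terms in Equation (16), we get $\mathcal E(t)\le e^{-c\min(t^2,a^{-2})/4}$. The geometric mean of the two bounds gives
$$\int_0^\infty\mathcal E(t)\frac{dt}{t^2}\le C2^{-k/4}\int_0^\infty\min(at,1)^4e^{-c\min(t^2,a^{-2})/8}\frac{dt}{t^2}\le C'2^{-k/4}a^4,$$
with absolute constants. By Equations (13) and (15) and Lemma 7,
$$\|F\|_1\ge\frac{\sqrt\pi}2+(c_0-C'2^{-k/4})a^4.$$
Fix $k$ so large that $C'2^{-k/4}\le c_0$, and put $\theta_0=1/k$. Then $C_T(\theta)=2/\sqrt\pi$ for $\theta\le\theta_0$.

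For such $\theta$, apply the Cauchy–Schwarz inequality to $F^*$ on both sides of $\rho=\rho(F)$. We obtain
$$1\ge\frac{\|F\|_1^2}4\Big(\frac1\rho+\frac1{1-\rho}\Big).$$
Thus $\rho(1-\rho)\ge\pi/16$, and so $\rho(\theta)\ge\frac12(1-\sqrt{1-\pi/4})>0.268$.

Finally, $F=\frac12u_1(1+u_2)(1+u_3)$ has four frequencies, any three of which are independent. It belongs to $\mathcal P_\theta$ for $\theta\ge1/4$, and $\|F\|_1=\frac12(4/\pi)^2=8/\pi^2$. $\square$

## References

[1] K. Aldaleh et al., The Fourier ratio and complexity of signals, preprint, arXiv:2511.19560, 2025.

[2] K. Ball, E. A. Carlen, and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.* **115** (1994), 463–482.

[3] I. Berkes, A central limit theorem for trigonometric series with small gaps, *Z. Wahrsch. Verw. Gebiete* **47** (1979), 157–161.

[4] O. Bernfield, A. Iosevich, J. Iosevich, S. Lyudovik, A. Mayeli, A. Nappo, M. Zhang, and S. Zhou, Talagrand inequality and time series imputation, 2026.

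[5] Blei's $L^1$ Khintchine inequality: solution of the sharp constant problem, preprint, arXiv:2612.45451.

[6] J. Bourgain, Bounded orthogonal systems and the $\Lambda(p)$-set problem, *Acta Math.* **162** (1989), 227–245.

[7] W. Burstein, A. Iosevich, and B. Krause, Bourgain's $\Lambda(p)$ selection theorem: a greedy proof with polynomial failure bounds, preprint, arXiv:2609.12566, 2026.

[8] W. Burstein, A. Iosevich, and B. Krause, A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems, preprint, arXiv:2610.39025, 2026.

[9] W. Burstein, A. Iosevich, A. Mayeli, and H. Nathan, Fourier minimization and imputation of time series, preprint, arXiv:2506.19226, 2025.

[10] C. Dwork, F. McSherry, and K. Talwar, The price of privacy and the limits of LP decoding, in *Proc. 39th ACM Symposium on Theory of Computing*, 2007, 85–94.

[11] J. Edmonds, Lehman's switching game and a theorem of Tutte and Nash-Williams, *J. Res. Nat. Bur. Standards* **69B** (1965), 73–77.

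[12] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, New York, 2013.

[13] U. Haagerup, The best constants in the Khintchine inequality, *Studia Math.* **70** (1981), 231–283.

[14] H. König and S. Kwapień, Best Khintchine type inequalities for sums of independent, rotationally invariant random vectors, *Positivity* **5** (2001), 115–152.

[15] V. Rödl and A. Ruciński, Rado partition theorem for random subsets of integers, *Proc. London Math. Soc.* **74** (1997), 481–502.

[16] R. Salem and A. Zygmund, On lacunary trigonometric series, *Proc. Nat. Acad. Sci. USA* **33** (1947), 333–338.

[17] J. Sawa, The best constant in the Khintchine inequality for complex Steinhaus variables, the case $p=1$, *Studia Math.* **81** (1985), 107–126.

[18] S. Shelah and J. Spencer, Zero-one laws for sparse random graphs, *J. Amer. Math. Soc.* **1** (1988), 97–115.

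[19] M. Talagrand, Sections of smooth convex bodies via majorizing measures, *Acta Math.* **175** (1995), 273–300.

[20] M. Talagrand, Selecting a proportion of characters, *Israel J. Math.* **108** (1998), 173–191.

[21] A. N. Tikhomirov, On the convergence rate in the central limit theorem for weakly dependent random variables, *Theory Probab. Appl.* **25** (1980), 790–809.
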